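\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\cR}{{\mathcal R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\rw}{\Rightarrow^{\ast}}
\newcommand{\Safe}{\mathrm{Safe}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\st}{\Phi^{\mathrm{st}}_{\cR}}
\newcommand{\sy}[1]{\mathit{#1}}

\begin{document}
\title{Finite countermodels can be made complete exactly for the rewriting systems with decidable safety}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The finite countermodel method proves that a finite term-rewriting system is safe by finding a finite model of axioms for reachability in which no initial term reaches an unsafe one. With the standard axioms it succeeds exactly when there is a regular invariant closed under rewriting. We determine what can be achieved with other finite sets of axioms for the same reachability relation, auxiliary symbols being allowed. Initial and unsafe terms are given by deterministic tree automata.

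A system has axioms under which every safe instance has a finite countermodel if and only if its safety problem is decidable. It has axioms under which the product of the two automata always suffices as the domain if and only if this problem is in NP. Horn clauses suffice in both cases. Both results carry over to tree automata techniques: the system can be implemented by a linear one in which all its safe instances have regular invariants, with at most four more states than the countermodels have elements.
\end{abstract}

\section{Introduction}

If the computations of a system are described by first-order axioms, then a model of the axioms in which no unsafe state is reachable proves the system safe. Finite models of this kind can be searched for automatically. This \emph{finite countermodel method} (FCM) comes from the analysis of security protocols \cite{Weid99,S01,GL08}. Lisitsa \cite{Lis11} applied it to term-rewriting systems (TRS) and compared it with tree automata completion (TAC). His main theorem concerns automata $\cA_I$ and $\cA_U$ for the initial and the unsafe terms. It asserts that if an automaton $\cA^\ast$ accepts all reachable terms and no unsafe term, then there is a finite countermodel. The proof uses the product of the three state sets as the domain.

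As stated in \cite{Lis11}, the theorem does not hold (Example~\ref{ex:counters}). One has to assume that the language of $\cA^\ast$ is closed under rewriting, as it is when $\cA^\ast$ is produced by completion. In this form the subject is well understood. Finite countermodels correspond to closed regular invariants \cite{FT17,KMF21}, and for left-linear systems completion with suitable equations finds such an invariant whenever there is one \cite{Gen18}. Both methods therefore stop at the limit found by Boichut and H\'eam \cite{BH08}. For instance, the rules
\[
f(x,y)\to f(h(x),h(y)),\qquad f(h(x),h(y))\to f(x,y)
\]
never lead from $f(0,0)$ to a term $f(h^n(0),0)$ with $n\ge1$, but no closed regular invariant shows this.

We show that this limit belongs to the usual choice of axioms, and we determine the limit of FCM itself. Call a finite set of sentences an \emph{axiomatization} of a finite TRS $\cR$ if it proves $R(s,t)$, for ground terms $s$ and $t$, exactly when $s$ rewrites to $t$. It may use auxiliary symbols, but it may not depend on the initial or unsafe terms. Let $\Safe(\cR)$ be the safety problem for the fixed system $\cR$, with two complete deterministic tree automata as input. For every fixed signature we prove the following.

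\begin{itemize}
\item For \emph{every} sound verification algorithm, there is a polynomial-time translation of systems into Horn axiomatizations under which FCM verifies all instances that the algorithm verifies. It never needs more domain elements than the standard axioms do (Theorem~\ref{th:relative}).
\item $\cR$ has an axiomatization under which every safe instance has a finite countermodel if and only if $\Safe(\cR)$ is decidable (Theorem~\ref{th:complete}). These are precisely the systems for which the statement of \cite{Lis11} can be made true without the closure assumption.
\item $\cR$ has an axiomatization under which $|Q_I|\cdot|Q_U|$ elements always suffice, where $Q_I$ and $Q_U$ are the state sets, if and only if $\Safe(\cR)$ is in NP. In this case one Horn axiomatization gives, on every safe instance, the smallest domain that any axiomatization can give (Theorem~\ref{th:np}).
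\item The same two conditions characterize the systems that can be implemented by a linear TRS in which all their safe instances have closed regular invariants, respectively such invariants with at most $|Q_I|\cdot|Q_U|+4$ states (Theorem~\ref{th:trs} and Corollary~\ref{cor:trs}).
\end{itemize}

For the two rules above, six Horn clauses suffice (Section~\ref{sec:examples}). In general our axioms contain a checker for safety certificates, and small domains are paid for by auxiliary symbols of large arity. The results concern the power of the method. We make no claim about the speed of existing model finders.

\section{Preliminaries}

We use the usual notions of first-order logic and of term rewriting \cite{BN98}, and only fix some conventions.

\subsection{First-order logic}

The \emph{size} of a structure is the cardinality of its domain. The value of a ground term $t$ in a structure $\cM$ is written $[t]_\cM$, or $[t]$. An \emph{expansion} of a structure interprets further symbols on the same domain.

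By a \emph{Horn clause} we always mean a universally closed formula $B_1\land\dots\land B_n\to B$, $n\ge0$, whose \emph{head} $B$ and \emph{body} atoms $B_i$ do not use equality. A set of Horn clauses has a least Herbrand model, in which exactly the derivable ground atoms are true. It is also satisfied by the one-element structure in which all predicates are true. We shall use two-sorted Horn clauses as an intermediate step.

\subsection{Term-rewriting systems and tree automata}

We fix a finite set $\cF$ of function symbols containing a constant, and write $\cT(\cF)$ for the set of ground terms. A TRS $\cR$ is a \emph{finite} set of rules $l\to r$, where $l$ is not a variable and all variables of $r$ occur in $l$. It is \emph{linear} if no side of a rule contains a variable twice. One rewrite step is denoted by $\Rightarrow_\cR$, and its reflexive transitive closure by $\rw_\cR$.

Tree automata are bottom-up, deterministic and complete. An automaton $\cA$ is thus a finite $\cF$-algebra, whose elements are called states, together with a set of final states. Its language $\cL(\cA)$ consists of the ground terms whose values are final. Systems and automata are coded by nonempty binary strings, with transition tables written in full, and $|\cR|$ is the length of the code of $\cR$.

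\section{Safety via finite countermodels}

\subsection{Basic verification problem}

We study the problem posed in \cite{Lis11}.

\begin{problem}
\mbox{}
\begin{description}
\item[Given:] An \emph{instance} $P=\langle\cA_I,\cR,\cA_U\rangle$, consisting of a TRS and two tree automata with disjoint state sets $Q_I$ and $Q_U$.
\item[Question:] Is $P$ \emph{safe}, that is, are there no $s\in\cL(\cA_I)$ and $t\in\cL(\cA_U)$ with $s\rw_\cR t$?
\end{description}
\end{problem}

We write $|P|$ for the length of the code of $P$, and $\Safe(\cR)$ for the set of safe instances with system $\cR$. A \emph{regular invariant} for $P$ is a regular language that contains $\cL(\cA_I)$, is disjoint from $\cL(\cA_U)$ and is closed under $\Rightarrow_\cR$.

For an $\cF$-algebra $A$, or a structure interpreting $\cF$, let $I_A$ and $U_A$ be the sets of values of the terms in $\cL(\cA_I)$ and $\cL(\cA_U)$, and let
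\[
\Reach_A=\{([s]_A,[t]_A)\mid s,t\in\cT(\cF),\ s\rw_\cR t\}.
\]
We say that $A$ \emph{separates} $P$ if $\Reach_A\cap(I_A\times U_A)=\emptyset$. This implies that $P$ is safe. For a safe instance, $\mu(P)$ denotes the least size of a separating algebra.

\begin{proposition}\label{prop:mu}
If $P$ is safe, then $\mu(P)\le|Q_I|\cdot|Q_U|$. Moreover, $\mu(P)\le|Q_I|\cdot|Q^\ast|$ whenever an automaton $\cA^\ast$ with state set $Q^\ast$ accepts all terms reachable from $\cL(\cA_I)$ and no term of $\cL(\cA_U)$.
\end{proposition}

\begin{proof}
Let $A$ be the product of the algebras of $\cA_I$ and $\cA^\ast$. If $s\rw_\cR t$ and $[s]\in I_A$, then $s\in\cL(\cA_I)$, so $t\in\cL(\cA^\ast)$, and so $[t]\notin U_A$. For the first bound take the complement of $\cA_U$ as $\cA^\ast$. \qed
\end{proof}

\subsection{Translations of the basic verification problem}

\begin{definition}
An \emph{axiomatization} of $\cR$ is a finite set $\Phi$ of first-order sentences, in a vocabulary containing $\cF$ and a binary predicate $R$, such that for all $s,t\in\cT(\cF)$
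\[
\Phi\vdash R(s,t)\quad\mbox{if and only if}\quad s\rw_\cR t .
\]
It is a \emph{Horn axiomatization} if it consists of Horn clauses.
\end{definition}

The \emph{standard} axiomatization $\st$ is that of \cite{Lis11}, with reflexivity added. It contains $R(l,r)$ for every rule $l\to r$, and says that $R$ is reflexive and transitive and that every symbol of $\cF$ is monotone in each argument with respect to $R$.

Given an axiomatization $\Phi$ and an instance $P$, take a new unary predicate $S_q$ for every state $q$. Let $\Phi_P$ consist of $\Phi$ and the clauses
\[
S_{q_1}(x_1)\land\dots\land S_{q_r}(x_r)\to S_q(f(x_1,\dots,x_r))
\]
for all transitions $f(q_1,\dots,q_r)\to q$ of the two automata. Let
\[
\psi_P=\exists x\exists y\bigvee_{p,q}\bigl(S_p(x)\land R(x,y)\land S_q(y)\bigr),
\]
where $p$ and $q$ range over the final states of $\cA_I$ and $\cA_U$, respectively. A \emph{$\Phi$-countermodel} for $P$ is a model of $\Phi_P\cup\{\neg\psi_P\}$.

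\begin{note}
In \cite{Lis11} the transitions of the automata are also expressed with $R$. This loses information. For the rules $a\to b$ and $a\to c$, the initial term $b$ and the unsafe term $c$, the formula expressing unsafety becomes provable with $x=a$. For this reason we use separate predicates.
\end{note}

\begin{proposition}[Correctness of the translation]\label{prop:correct}
Let $\Phi$ be an axiomatization of the system of $P$.
\begin{enumerate}
\item[(a)] A model $\cM$ of $\Phi$ expands to a $\Phi$-countermodel for $P$ if and only if $[R]_\cM\cap(I_\cM\times U_\cM)=\emptyset$.
\item[(b)] If $P$ has a $\Phi$-countermodel, then $P$ is safe and the countermodel has size at least $\mu(P)$.
\item[(c)] If $\Phi$ is Horn, then $\Phi_P\vdash\psi_P$ if and only if $P$ is not safe.
\end{enumerate}
\end{proposition}

\begin{proof}
The least interpretation of $S_q$ satisfying the added clauses is the set of values in $\cM$ of the terms that lead to the state $q$. This gives (a). Every model $\cM$ of $\Phi$ has $\Reach_\cM\subseteq[R]_\cM$, so a countermodel separates $P$ by (a). This gives (b) and one direction of (c). For the other direction, apply (a) to the least Herbrand model of $\Phi$. \qed
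\end{proof}

\subsection{FCM method with the standard axioms}

FCM searches for a finite $\Phi$-countermodel. The next proposition describes its power for $\Phi=\st$ and is the correct form of the theorem of \cite{Lis11}. It is known in substance \cite{FT17,KMF21}. We include the proof because we need the exact sizes.

\begin{proposition}\label{prop:standard}
$P$ has a $\st$-countermodel of size at most $n$ if and only if it has a regular invariant recognized by an automaton with at most $n$ states.
\end{proposition}

\begin{proof}
Given a countermodel $\cM$, regard its algebra as an automaton in which $y$ is final if $R(x,y)$ holds for some $x\in I_\cM$. Its language contains $\cL(\cA_I)$ by reflexivity, is closed under rewriting by transitivity, and avoids $\cL(\cA_U)$ by Proposition~\ref{prop:correct}(a).

Given an automaton for an invariant, delete the states that are not values of ground terms. Let $R(p,q)$ hold if every ground context that leads from $p$ to a final state also leads from $q$ to a final state. This is a preorder. The operations are monotone, since their other arguments are values of ground terms and can be absorbed into the context. Every assignment of states to the variables of a rule $l\to r$ comes from a ground substitution, so closure under rewriting gives $R(l,r)$. The empty context shows that the condition of Proposition~\ref{prop:correct}(a) holds. \qed
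\end{proof}

\begin{example}[after \cite{BH08}]\label{ex:counters}
Take the two rules of the Introduction, with $\cL(\cA_I)=\{f(0,0)\}$ and $\cL(\cA_U)=\{f(h^n(0),0)\mid n\ge1\}$. The reachable terms are the terms $f(h^n(0),h^n(0))$, so the complement of $\cA_U$ accepts all of them and no unsafe term. In a finite model, however, $[h^i(0)]=[h^j(0)]$ for some $1\le i<j$. We have
\[
f(0,0)\rw_\cR f(h^i(0),h^i(0)),\qquad f(h^j(0),h^i(0))\rw_\cR f(h^{j-i}(0),0).
\]
If $R$ is transitive, it therefore relates the initial term to an unsafe term. So there is no finite countermodel, either for $\st$ or for the translation of \cite{Lis11}.
\end{example}

The proof in \cite{Lis11} interprets $R$ as the image of reachability in a finite algebra, and this image need not be transitive. Theorem~\ref{th:np} will say exactly when there are axioms for which such an interpretation always works.

\subsection{Axioms with redundant checks}\label{sec:construction}

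The axioms we construct derive $R(s,t)$ only after checking $(s,t)$ against finitely many certified statements of non-reachability. The later the pair occurs in an enumeration of $\rw_\cR$, the more statements are checked. All statements are true, so the checks never fail on a reachable pair. A finite model, on the other hand, can concentrate on a single statement. It only has to represent the check of this statement, and the few pairs that are enumerated too early to be subject to it.

\begin{definition}
A \emph{decoder} is a polynomial-time algorithm which, given a TRS $\cR$ and a binary string $c$, returns an $\cF$-algebra $A_c$ with domain $\{0,\dots,n_c-1\}$, where $1\le n_c\le|c|+1$, and a set $N_c\subseteq A_c\times A_c$ disjoint from $\Reach_{A_c}$.
\end{definition}

When describing a decoder we treat only the inputs of interest. On all others it returns the one-element algebra and the empty set. Fix a decoder and a system $\cR$ for the rest of this subsection.

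\subsubsection{Strings and tests.}
Let $\rho\ge1$ bound the arities in $\cF$, and let $\Gamma=\{0,\dots,\rho\}$. We use a sort of \emph{terms}, with the symbols $\cF$, and a sort of \emph{strings}, with a constant $\lambda$ for the empty string and a unary symbol for each $a\in\Gamma$. We write $au$ for $a(u)$. The subterms of a string are thus its suffixes.

Fix a natural binary coding of finite sequences of ground terms. If the $j$-th binary string in length-lexicographic order ($j\ge0$) codes a rewrite sequence of $\cR$, possibly without steps, let $e(j)$ be the pair of its first and last terms. Otherwise let $e(j)=(a_0,a_0)$ for a fixed constant $a_0\in\cF$. Then $e$ has range $\rw_\cR$ and is computable in time polynomial in $|\cR|+j$. The nodes of a pair of terms have \emph{addresses} in $\Gamma^\ast$: the two roots have addresses $0$ and $1$, and the $i$-th child of the node with address $\pi$ has address $i\pi$.

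Consider the following \emph{tests} on strings, where $f\in\cF$ has arity $r$.
\begin{itemize}
\item $\sy{Lab}_f(z,\pi)$: the pair $e(|z|)$ has a node with address $\pi$, and its symbol is $f$.
\item $\sy{Tr}_f(c,u,u_1,\dots,u_r)$: the string $c$ is binary, the numbers $|u|,|u_1|,\dots,|u_r|$ are elements of $A_c$, and $f(|u_1|,\dots,|u_r|)=|u|$ holds in $A_c$.
\item $\sy{Ok}(c,u,v)$: the string $c$ is binary and $(|u|,|v|)\notin N_c$.
\end{itemize}

Each test is decided by a deterministic machine with a fixed number of stacks over $\Gamma$, in time polynomial in $|\cR|$ and the length of the input. The arguments are given on the first stacks, and the other stacks are empty. The machine begins by writing the code of $\cR$ on a spare stack, and is otherwise independent of $\cR$. So it has $O(|\cR|)$ control states. In each non-halting state it either pushes a letter, or pops a stack and branches according to the letter found or the emptiness of the stack. Different machines have disjoint sets of states.

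We describe the machines by Horn clauses in the usual way (cf.\ \cite{Tar77}). Each control state $q$ has a predicate $M_q$ with one argument for each stack. An accepting state $q$ has the clause $M_q(\bar u)$, and a rejecting state has none. A transition from $q$ to $q'$ has one of the clauses
\begin{align*}
M_{q'}(\dots,au,\dots)&\to M_q(\dots,u,\dots)&&\mbox{(push $a$)},\\
M_{q'}(\dots,u,\dots)&\to M_q(\dots,au,\dots)&&\mbox{(pop $a$)},\\
M_{q'}(\dots,\lambda,\dots)&\to M_q(\dots,\lambda,\dots)&&\mbox{(empty stack)}.
\end{align*}
Within a clause, a test abbreviates the atom that describes the corresponding initial configuration.

\subsubsection{The axioms.}
Let $\Psi$ consist of the machine clauses and the following clauses, for all $a\in\Gamma$ and all $f\in\cF$ of arity $r\ge0$. The variables $x,y,x_i$ range over terms and the others over strings.
\begin{align}
&\sy{Suf}(u,u),\qquad \sy{Suf}(u,v)\to\sy{Suf}(u,av)\label{c:suf}\\
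&\sy{Lab}_f(z,\pi)\land{\textstyle\bigwedge_{i=1}^r}\sy{Node}(z,i\pi,x_i)\to\sy{Node}(z,\pi,f(\bar x))\label{c:node}\\
&\sy{Suf}(u,c)\land\sy{Tr}_f(c,u,u_1,\dots,u_r)\land{\textstyle\bigwedge_{i=1}^r}\sy{Val}(c,u_i,x_i)\to\sy{Val}(c,u,f(\bar x))\label{c:val}\\
&\sy{Val}(c,u,x)\land\sy{Val}(c,v,y)\land\sy{Ok}(c,u,v)\to\sy{Pass}(c,x,y)\label{c:pass}\\
&\sy{Pass}(c,x,y)\to\sy{All}(\lambda,c,x,y)\label{c:all0}\\
&\sy{Pass}(c,x,y)\land\sy{All}(z,0c,x,y)\land\sy{All}(z,1c,x,y)\to\sy{All}(1z,c,x,y)\label{c:all1}\\
&\sy{Node}(z,0,x)\land\sy{Node}(z,1,y)\land\sy{All}(z,\lambda,x,y)\to R(x,y)\label{c:top}
\end{align}

\begin{lemma}[Adequacy]\label{lem:adequacy}
In the least Herbrand model of $\Psi$, the predicate $R$ is $\rw_\cR$.
\end{lemma}

\begin{proof}
In this model $M_q(\bar u)$ holds exactly if the machine accepts from the configuration $(q,\bar u)$. So the tests have their intended meaning. Also, $\sy{Suf}$ is the suffix relation. Induction on $t$ gives two facts. First, $\sy{Node}(z,\pi,t)$ holds exactly if $t$ is the subterm of $e(|z|)$ at $\pi$. Second, for binary $c$, $\sy{Val}(c,u,t)$ holds exactly if $u$ is the suffix of $c$ of length $[t]_{A_c}$. This suffix exists because $n_c\le|c|+1$.

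By the first fact and (\ref{c:top}), every pair in $R$ is in the range of $e$. Conversely, let $(s,t)=e(j)$. For every binary $c$ we have $([s]_{A_c},[t]_{A_c})\notin N_c$, and hence $\sy{Pass}(c,s,t)$ by the second fact. Induction on $i$ gives $\sy{All}(1^i,c,s,t)$ for all $i$ and all binary $c$. Now apply (\ref{c:top}) with $z=1^j$. \qed
\end{proof}

\begin{lemma}[Small models]\label{lem:small}
There is an integer $d\ge1$, depending only on $\cF$ and the decoder, with the following property. For every binary string $\gamma$, the set $\Psi$ has a model in which the sort of terms is the algebra $A_\gamma$, the sort of strings has at most $(2+|\cR|+|\gamma|)^d$ elements, and $R$ is the complement of $N_\gamma$.
\end{lemma}

\begin{proof}
Put $m=|\gamma|$, $A=A_\gamma$ and $N=N_\gamma$. Call the following tests \emph{tracked}, for all $f\in\cF$:
\begin{itemize}
\item $\sy{Lab}_f(1^j,\pi)$, where $j<m$ and $\pi$ is an address in $e(j)$;
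\item $\sy{Tr}_f(\gamma,u,u_1,\dots,u_r)$ and $\sy{Ok}(\gamma,u,v)$, where $u,v,u_i$ are suffixes of $\gamma$.
\end{itemize}
Let $W$ be the set of all suffixes of all stack contents that occur in the runs on tracked tests. It contains the suffixes of $\gamma$ and, for $j<m$, the string $1^j$ and the addresses in $e(j)$. The number of tracked tests, the lengths of their arguments and the lengths of their runs are bounded by a polynomial in $|\cR|+m$. Hence so is $|W|$, and this determines $d$.

The sort of strings is $B=W\cup\{\top\}$, where $\top$ is a new element, which is not counted as a string or as a suffix of one. The constant $\lambda$ denotes the empty string. A letter $a$ maps $u\in W$ to $au$ if $au\in W$, and it gives $\top$ in all other cases. Thus
\begin{equation}
\mbox{if }[a](u)\in W,\mbox{ then }u\in W\mbox{ and }[a](u)=au.\tag{$\ast$}
\end{equation}
Call $z\in B$ \emph{short} for a suffix $c$ of $\gamma$ if $z=1^j$ with $j<m-|c|$. We declare the following atoms false and all others true. Here $x,y$ are elements of $A$.
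\begin{itemize}
\item $M_q(\bar u)$, if $(q,\bar u)$ occurs in a rejecting run on a tracked test.
\item $\sy{Suf}(u,v)$, if $v\in W$ and $u$ is not a suffix of $v$.
\item $\sy{Node}(1^j,\pi,x)$, if $j<m$, $\pi$ is an address in $e(j)$, and $x$ is not the value in $A$ of the subterm at $\pi$.
\item $\sy{Val}(\gamma,u,x)$, if $u$ is not the suffix of $\gamma$ of length $x$.
\item $\sy{Pass}(\gamma,x,y)$ and $R(x,y)$, if $(x,y)\in N$.
\item $\sy{All}(z,c,x,y)$, if $(x,y)\in N$, $c$ is a suffix of $\gamma$, and $z$ is not short for $c$.
\end{itemize}
In particular, if the atom of a tracked test is true in this structure, then the test really succeeds. We check the clauses in turn.

\emph{Machine clauses.} A false head is a configuration in a rejecting run on a tracked test, so its state is not accepting. By $(\ast)$ and determinism, the body is the next configuration of that run. Its stack contents lie in $W$, and it is false too.

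\emph{Clauses (\ref{c:suf}).} The atom $\sy{Suf}(u,u)$ is always true. If $\sy{Suf}(u,av)$ is false, then $v\in W$ by $(\ast)$ and $u$ is not a suffix of $v$. So the body is false.

\emph{Clause (\ref{c:node}).} The head can be false only if $z=1^j$ with $j<m$ and $\pi$ is an address in $e(j)$. Suppose that this is so and that the body is true. The test is tracked, so $f$ is the symbol at $\pi$. The strings $i\pi$ are then addresses and lie in $W$. Hence each $x_i$ is the value of the subterm at $i\pi$, and $f(\bar x)$ is the value of the subterm at $\pi$. The head is true.

\emph{Clause (\ref{c:val}).} Only $c=\gamma$ matters. If the body is true, then $u$ is a suffix of $\gamma$ and each $u_i$ is the suffix of length $x_i$. The test is therefore tracked, and $|u|=f(\bar x)$ in $A$. The head is true.

\emph{Clause (\ref{c:pass}).} Again only $c=\gamma$ matters. If the body is true, then $u$ and $v$ are the suffixes of lengths $x$ and $y$. The test is tracked, and so $(x,y)\notin N$.

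\emph{Clause (\ref{c:all0}).} If the head is false, then $(x,y)\in N$ and $\lambda$ is not short for the suffix $c$. This forces $c=\gamma$, and the body is false.

\emph{Clause (\ref{c:all1}).} Let the head be false, so that $(x,y)\in N$ and $c$ is a suffix of $\gamma$. If $c=\gamma$, then $\sy{Pass}(c,x,y)$ is false. Otherwise $bc$ is a suffix of $\gamma$ for some bit $b$. If $z$ were short for $bc$, say $z=1^j$ with $j+1<m-|c|$, then $1^{j+1}$ would lie in $W$ and be short for $c$, and the head would be true. So $z$ is not short for $bc$, and $\sy{All}(z,bc,x,y)$ is false.

\emph{Clause (\ref{c:top}).} Suppose that $(x,y)\in N$ and the body is true. The last body atom gives $z=1^j$ with $j<m$. The first two then say that $(x,y)$ is the pair of values of $e(j)$. So $(x,y)\in\Reach_A$, contrary to the definition of a decoder. \qed
\end{proof}

We now remove the second sort by representing its elements as tuples, as in the proof of Fagin's theorem \cite{Fag74}.

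\begin{lemma}\label{lem:main}
For a fixed decoder, one can compute from $\cR$ and $k\ge1$, in time polynomial in $|\cR|+k$, a Horn axiomatization $\Phi^k$ of $\cR$ with the following property. Let $\gamma$ be a binary string and $n$ an integer with
\[
n\ge n_\gamma\qquad\mbox{and}\qquad n^k\ge(2+|\cR|+|\gamma|)^d .
\]
Then $\Phi^k$ has a model $\cM$ of size $n$ with a surjective $\cF$-homomorphism $\alpha:\cM\to A_\gamma$ such that $R(x,y)$ holds exactly if $(\alpha(x),\alpha(y))\notin N_\gamma$. If an instance $P$ with system $\cR$ satisfies $I_{A_\gamma}\times U_{A_\gamma}\subseteq N_\gamma$, then $\cM$ expands to a $\Phi^k$-countermodel for $P$.
\end{lemma}

\begin{proof}
Replace each string variable $u$ of $\Psi$ by a tuple $\bar u$ of $k$ variables, and $\lambda$ by $k$ new constants. For each letter $a$ take new $k$-ary symbols $a_1,\dots,a_k$. If a string term $\tau$ has been replaced by $\bar\tau$, replace $a\tau$ by $(a_1(\bar\tau),\dots,a_k(\bar\tau))$. Each string argument of a predicate becomes $k$ arguments. The result is $\Phi^k$. As $\Psi$ has $O(|\cR|)$ clauses with a bounded number of symbols each, this takes polynomial time.

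A model of $\Phi^k$ with domain $D$ is the same thing as a model of $\Psi$ with sorts $D$ and $D^k$. By Lemma~\ref{lem:adequacy}, $s\rw_\cR t$ therefore implies $\Phi^k\vdash R(s,t)$.

Take any model of $\Psi$, with sorts $A$ and $B$, and any surjections $\alpha:D\to A$ and $\beta:D^k\to B$. Define each operation on $D$ or $D^k$ by applying $\alpha$ or $\beta$ to the arguments, computing in the given model, and choosing a preimage of the result. Define the predicates as inverse images. An atom is then true under an assignment exactly if it is true in the given model under the image of that assignment. Since $\Psi$ does not use equality, we obtain a model of $\Phi^k$ on $D$.

Applied to the least Herbrand model, with $D=\mathbb N$, this shows that $\Phi^k\vdash R(s,t)$ implies $s\rw_\cR t$. Applied to the model of Lemma~\ref{lem:small}, with $|D|=n$, it gives $\cM$. The last claim follows from Proposition~\ref{prop:correct}(a), since $\alpha$ maps $I_\cM$ and $U_\cM$ onto $I_{A_\gamma}$ and $U_{A_\gamma}$. \qed
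\end{proof}

\subsection{Relative and absolute completeness}

A \emph{verification method} is a polynomial-time predicate $V(P,w)$, on instances and binary strings, which holds only if $P$ is safe. The string $w$ is a \emph{certificate}. This is a proof system in the sense of \cite{CR79}, except that some safe instances may have no certificate. Every sound verification algorithm gives such a method: let $V(P,w)$ say that it declares $P$ safe within $|w|$ steps. This covers TAC, and it also covers procedures with non-regular approximations, such as \cite{BCR13}.

\begin{theorem}[Relative completeness]\label{th:relative}
Let $V$ be a verification method and $\delta>0$. There is a polynomial-time algorithm which turns every TRS $\cR$ over $\cF$ into a Horn axiomatization $\Phi$ such that, for every instance $P$ with system $\cR$:
\begin{enumerate}
\item[(a)] if $V(P,w)$ holds, then $P$ has a $\Phi$-countermodel of size at most
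\[
\max\bigl\{\,|Q_I|\cdot|Q_U|,\ \lceil(|P|+|w|)^\delta\rceil\,\bigr\};
\]
\item[(b)] if $P$ has a regular invariant recognized with $n$ states, then it has a $\Phi$-countermodel of size at most $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use a coding that allows padding, and a decoder that treats two kinds of strings $c$.

A string of the first kind codes a triple $(\cA_I,\cA_U,w)$ such that $V(\langle\cA_I,\cR,\cA_U\rangle,w)$ holds and $|c|\ge|Q_I|\cdot|Q_U|$. Then $A_c$ is the product of the two algebras. The set $N_c$ consists of the pairs $(x,y)$ such that the first component of $x$ is final in $\cA_I$ and the second component of $y$ is final in $\cA_U$. It contains $I_{A_c}\times U_{A_c}$, and it avoids $\Reach_{A_c}$ because the instance is safe.

A string of the second kind codes a model of $\st$ of some size $n$ with $|c|\ge n^{|\cR|}$. Then $A_c$ is its algebra and $N_c$ is the complement of its relation $R$. The axioms can be checked in time polynomial in $|\cR|+|c|$, since a rule has at most $|\cR|$ variables and the remaining axioms are fixed.

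There is a constant $b\ge1$ such that every triple as above has a code $c$ with $2+|\cR|+|c|\le(|P|+|w|)^b$, and every model of $\st$ of size $n\ge2$ has a code $c$ with $2+|\cR|+|c|\le n^{b|\cR|}$. Let $\Phi=\Phi^k$ with $k=bd\,(|\cR|+\lceil1/\delta\rceil)$.

For (a), let $n$ be the stated maximum. Then $n\ge n_c$ and $n^k\ge(|P|+|w|)^{bd}$, so Lemma~\ref{lem:main} applies.

For (b), Proposition~\ref{prop:standard} gives a $\st$-countermodel of size $n'\le n$. If $n'\ge2$, apply Lemma~\ref{lem:main} to its code and the size $n'$. The required inclusion holds by Proposition~\ref{prop:correct}(a). If $n'=1$, then $\cL(\cA_I)$ or $\cL(\cA_U)$ is empty, since $R$ is reflexive. In this case the one-element model of $\Phi$ expands to a countermodel. \qed
\end{proof}

\begin{note}
No computable translation can go further than completeness relative to some verification method. Indeed, for any computable choice of axiomatizations, the search for a finite countermodel is itself a sound verification algorithm.
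\end{note}

Call an axiomatization $\Phi$ of $\cR$ \emph{FCM-complete} if every instance in $\Safe(\cR)$ has a finite $\Phi$-countermodel. An instance is safe exactly if some automaton $\cA^\ast$ accepts all reachable terms and no unsafe term, as one can take the complement of $\cA_U$. So FCM-completeness is precisely the property asserted in \cite{Lis11}.

\begin{theorem}[Completeness]\label{th:complete}
For every TRS $\cR$ the following are equivalent.
\begin{enumerate}
\item $\Safe(\cR)$ is decidable.
\item $\cR$ has an FCM-complete Horn axiomatization.
\item $\cR$ has an FCM-complete axiomatization.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume 1. Let $V(P,w)$ say that the system of $P$ is $\cR$ and that a fixed decision procedure for $\Safe(\cR)$ accepts $P$ within $|w|$ steps. Theorem~\ref{th:relative}(a) gives 2, and 2 implies 3. The remaining implication is McKinsey's argument \cite{McK43}. Search in parallel for a rewrite sequence from an initial to an unsafe term and for a finite countermodel. By 3 and Proposition~\ref{prop:correct}(b), exactly one search succeeds. \qed
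\end{proof}

By Proposition~\ref{prop:correct}(b), no axiomatization admits a countermodel smaller than $\mu(P)$. The next theorem says when a single axiomatization attains this bound on all instances.

\begin{theorem}[Countermodels of optimal size]\label{th:np}
For every TRS $\cR$ the following are equivalent.
\begin{enumerate}
\item $\Safe(\cR)$ is in NP.
\item $\cR$ has a Horn axiomatization $\Phi$ such that every finite $\cF$-algebra $A$, with $R$ interpreted as $\Reach_A$, expands to a model of $\Phi$.
\item $\cR$ has a Horn axiomatization under which every $P\in\Safe(\cR)$ has a countermodel of size exactly $\mu(P)$, and hence at most $|Q_I|\cdot|Q_U|$.
\item $\cR$ has an axiomatization under which every $P\in\Safe(\cR)$ has a countermodel of size bounded by a fixed polynomial in $|P|$.
\end{enumerate}
\end{theorem}

\begin{proof}
$1\Rightarrow2$. Let $V$ be a verification method under which all instances in $\Safe(\cR)$ have certificates of polynomial length. For elements $p,q$ of a finite algebra $A$, let $P_{pq}$ be the instance with system $\cR$ whose automata are two copies of $A$, with final states $p$ and $q$ respectively. It is safe exactly if $(p,q)\notin\Reach_A$.

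Our decoder treats only the system $\cR$. It treats the strings $c$ that code an algebra $A$ of size at most $|c|$ and a list of triples $(p,q,w)$ with $V(P_{pq},w)$. It returns $A$ and the set of listed pairs $(p,q)$. There is a constant $b\ge1$ such that every algebra of size $n\ge2$ has a code $c$ that lists \emph{all} pairs outside $\Reach_A$ and satisfies $2+|\cR|+|c|\le n^b$. Let $\Phi=\Phi^{bd}$. Lemma~\ref{lem:main} gives a model of size $n$. The surjection $\alpha$ is then an isomorphism of algebras, and it carries $R$ to $\Reach_A$. If $A$ has one element, then $\Reach_A$ is the full relation, and we make all predicates true.

$2\Rightarrow3$. Take a separating algebra of size $\mu(P)$ and apply Propositions~\ref{prop:correct}(a) and~\ref{prop:mu}.

$3\Rightarrow4$ is immediate.

$4\Rightarrow1$. Guess a countermodel. The axiomatization and $\cF$ are fixed, so the arities and the number of variables in each sentence are bounded. The structure therefore has a description of polynomial length and can be checked in polynomial time. \qed
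\end{proof}

By Proposition~\ref{prop:mu}, the size in item~3 is also at most $|Q_I|\cdot|Q^\ast|$ for every automaton $\cA^\ast$ as in \cite{Lis11}, whether or not its language is closed under rewriting.

\subsection{Back to tree automata}

Instead of changing the axioms, one can change the system and keep the standard axioms.

\begin{definition}
An \emph{implementation} of $\cR$ is a TRS $\cR'$, over a signature containing $\cF$ and two new unary symbols $\sy{in}$ and $\sy{out}$, such that for all $s,t\in\cT(\cF)$
\[
\sy{in}(s)\rw_{\cR'}\sy{out}(t)\quad\mbox{if and only if}\quad s\rw_\cR t .
\]
For an instance $P$ with system $\cR$, let $P'$ be the instance with system $\cR'$, initial terms $\sy{in}(\cL(\cA_I))$ and unsafe terms $\sy{out}(\cL(\cA_U))$.
\end{definition}

\begin{theorem}\label{th:trs}
From a Horn axiomatization $\Phi$ of $\cR$ one can compute a linear implementation $\cR'$ such that, whenever $P$ has a $\Phi$-countermodel of finite size $n$, the instance $P'$ has a regular invariant recognized with at most $n+4$ states.
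\end{theorem}

\begin{proof}
The system $\cR'$ searches for derivations from $\Phi$. To remain linear, it generates all the copies of a term that it will need at once.

Let $\cG\supseteq\cF$ be the set of function symbols of $\Phi$, and let $\nu\ge2$ bound the number of occurrences of a variable in a clause. The new function symbols are those shown in the rules below. They include a $\nu$-ary tuple symbol $\langle\dots\rangle$, a copy $\hat g$ of each $g\in\cG$, the predicate symbols of $\Phi$, and a symbol $C$ for each clause $C$. For a variable $x$, write $\langle x\rangle$ for the tuple $\langle x^1,\dots,x^\nu\rangle$ of $\nu$ distinct copies of $x$. Write $\mathrm{AND}(e_1,\dots,e_m)$ for $\sy{and}(e_1,\dots\sy{and}(e_m,\sy{true})\dots)$, which is $\sy{true}$ if $m=0$.

For each $g\in\cG$ of arity $r\ge0$ we take the rules
\begin{align}
\sy{gen}&\to\hat g(\sy{gen},\dots,\sy{gen})\label{r:gen}\\
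\hat g(\langle x_1\rangle,\dots,\langle x_r\rangle)&\to\langle g(x_1^1,\dots,x_r^1),\dots,g(x_1^\nu,\dots,x_r^\nu)\rangle\label{r:hat}\\
\sy{eq}(g(\bar x),g(\bar y))&\to\mathrm{AND}(\sy{eq}(x_1,y_1),\dots,\sy{eq}(x_r,y_r)).\label{r:eq}
\end{align}
Let $C$ be a clause $B_1\land\dots\land B_m\to p(t_1,\dots,t_r)$ with variables $z_1,\dots,z_l$. Replace the different occurrences of each $z_i$ in $C$ by different copies $z_i^j$, obtaining $B'_1,\dots,B'_m$ and $t'_1,\dots,t'_r$. With new variables $\bar x=x_1,\dots,x_r$ we take the rules
\begin{align}
p(\bar x)&\to C(\bar x,\sy{gen},\dots,\sy{gen})\label{r:call}\\
C(\bar x,\langle z_1\rangle,\dots,\langle z_l\rangle)&\to\mathrm{AND}(\sy{eq}(x_1,t'_1),\dots,\sy{eq}(x_r,t'_r),B'_1,\dots,B'_m).\label{r:clause}
\end{align}
The remaining rules are
\begin{align}
\sy{and}(\sy{true},\sy{true})&\to\sy{true}\label{r:and}\\
\sy{in}(x)&\to\sy{try}(x,\sy{gen})\label{r:in}\\
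\sy{try}(x,\langle y\rangle)&\to\sy{if}(R(x,y^1),y^2)\label{r:try}\\
\sy{if}(\sy{true},y)&\to\sy{out}(y).\label{r:if}
\end{align}
All rules are linear. Call the terms in $\cT(\cG)$ \emph{data}. They are irreducible. By induction, every data term $u$ satisfies $\sy{gen}\rw\langle u,\dots,u\rangle$ and $\sy{eq}(u,u)\rw\sy{true}$. By induction on derivations, every ground atom derivable from $\Phi$ then rewrites to $\sy{true}$. So $s\rw_\cR t$ implies $\sy{in}(s)\rw_{\cR'}\sy{out}(t)$.

Now let $\cM$ be a $\Phi$-countermodel for an instance $P$, finite or not. We define three more classes of ground terms inductively. Here $u,v,u^j$ and the components of $\bar u$ are data.
\begin{itemize}
\item The \emph{uniform} terms are $\sy{gen}$, the tuples $\langle u^1,\dots,u^\nu\rangle$ whose components have the same value in $\cM$, and the terms $\hat g(\dots)$ with uniform arguments.
\item The \emph{refuted} terms are $\sy{eq}(u,v)$ with $[u]\ne[v]$; the atoms $p(\bar u)$ that are false in $\cM$; the terms $C(\bar u,\bar w)$ where $\bar w$ are uniform and $p(\bar u)$ is false for the head predicate $p$ of $C$; and $\sy{and}(e,e')$ where $e$ or $e'$ is refuted.
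\item The \emph{good} terms are $\sy{in}(u)$ and $\sy{try}(u,w)$ with $[u]\in I_\cM$ and $w$ uniform; $\sy{if}(e,u)$ where $e$ is refuted or $[u]\notin U_\cM$; and $\sy{out}(u)$ with $[u]\notin U_\cM$.
\end{itemize}
We claim that each class is closed under rewriting. The proof is by induction on terms. Steps below the root are covered by the induction hypothesis and the irreducibility of data, so consider a step at the root.

Rules (\ref{r:gen}) and (\ref{r:hat}) preserve uniformity. Rule (\ref{r:eq}) preserves being refuted, since terms $g(\bar u)$ and $g(\bar v)$ with different values have corresponding arguments with different values. Rule (\ref{r:call}) does so by definition, and (\ref{r:and}) does not apply at the root of a refuted term. In (\ref{r:clause}), the uniform tuples determine an assignment of elements of $\cM$ to $z_1,\dots,z_l$. If no conjunct $\sy{eq}(\dots)$ of the result is refuted, then the head of $C$ is false under this assignment. As $\cM$ satisfies $C$, some body atom is false, and the result is refuted.

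Rule (\ref{r:in}) preserves goodness. In (\ref{r:try}), let $u,v^1,v^2$ be the terms substituted for $x,y^1,y^2$. If $[v^2]\in U_\cM$, then $[v^1]\in U_\cM$, so $R(u,v^1)$ is false by Proposition~\ref{prop:correct}(a). Hence the result is good in either case. In (\ref{r:if}), the term $\sy{true}$ is not refuted, so the second argument has its value outside $U_\cM$. This proves the claim.

The good terms thus form a set that is closed under rewriting, contains the initial terms of $P'$ and contains no unsafe term of $P'$. If $s$ does not rewrite to $t$ in $\cR$, the instance with languages $\{s\}$ and $\{t\}$ has a countermodel by Proposition~\ref{prop:correct}(c). So $\sy{in}(s)$ does not rewrite to $\sy{out}(t)$, and $\cR'$ is an implementation.

Finally, let $\cM$ have size $n$. The four classes are disjoint, as their root symbols differ. Label each data term by its value, and every other term by ``uniform'', ``refuted'', ``good'' or ``none''. The label of a term is determined by its root symbol and the labels of its arguments. So the good terms are recognized with $n+4$ states. \qed
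\end{proof}

\begin{corollary}\label{cor:trs}
Let $\cR$ be a TRS.
\begin{enumerate}
\item[(a)] $\Safe(\cR)$ is decidable if and only if $\cR$ has a linear implementation in which $P'$ has a regular invariant for every $P\in\Safe(\cR)$.
\item[(b)] $\Safe(\cR)$ is in NP if and only if $\cR$ has a linear implementation in which $P'$ has a regular invariant recognized with at most $|Q_I|\cdot|Q_U|+4$ states for every $P\in\Safe(\cR)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The implementations are given by Theorems~\ref{th:complete}, \ref{th:np} and~\ref{th:trs}. Conversely, for a fixed implementation, $P'$ is computable from $P$ in polynomial time and is safe exactly if $P$ is. Proposition~\ref{prop:standard}, for the larger signature, turns invariants into standard countermodels for $P'$ that are no larger. We can search for these as in Theorem~\ref{th:complete}, or guess them as in Theorem~\ref{th:np}. \qed
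\end{proof}

The implementation is left-linear even if $\cR$ is not. It is therefore within the scope of Genet's completeness theorem for equational completion \cite{Gen18}.

\subsection{Variations}

\subsubsection{Short derivations.}
A derivation of $R(s,t)$ from $\Psi$ can be far longer than a rewrite sequence from $s$ to $t$. If no bound on the countermodels is required, this can be avoided. We measure rewrite sequences and derivation trees by their total number of symbols.

\begin{proposition}\label{prop:short}
If $\Safe(\cR)$ is decidable, then $\cR$ has an FCM-complete Horn axiomatization in which every rewrite sequence of size $L$ from $s$ to $t$ yields a derivation tree for $R(s,t)$ of size polynomial in $L$.
\end{proposition}

\begin{proof}
Use the decoder from the proof of Theorem~\ref{th:complete} and modify $\Psi$ as follows. Let $\sy{Lab}_f(u,\pi)$ refer to the end terms of the rewrite sequence coded by the string $u$ itself, or to $(a_0,a_0)$ if $u$ codes none. Replace (\ref{c:top}) by
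\begin{gather*}
\sy{Cut}(\lambda,u,u),\qquad\sy{Cut}(\lambda,au,u)\quad(a\in\Gamma),\\
\sy{Cut}(z,u,v)\land\sy{Cut}(z,v,w)\to\sy{Cut}(1z,u,w),\\
\sy{Node}(u,0,x)\land\sy{Node}(u,1,y)\land\sy{Cut}(z,u,\lambda)\land\sy{All}(z,\lambda,x,y)\to R(x,y).
\end{gather*}
In the least model, $\sy{Cut}(1^j,u,v)$ says that $v$ arises from $u$ by deleting at most $2^j$ initial letters. Lemma~\ref{lem:adequacy} follows as before. For the code $u$ of a rewrite sequence we may take $z=1^j$ with $j=\lceil\log_2|u|\rceil$. The derivation tree then has $O(|u|)$ nodes with predicates $\sy{Cut}$, $\sy{All}$ and $\sy{Pass}$, and each subtree for $\sy{Pass}$ or $\sy{Node}$ has polynomial size.

In the proof of Lemma~\ref{lem:small}, let all strings $u\in\Gamma^\ast$ of length at most $2^m$ take the place of the strings $1^j$, $j<m$, in the tracked tests $\sy{Lab}_f$ and in the false atoms $\sy{Node}$. All these strings now lie in $W$, which is still finite. Declare $\sy{Cut}(1^j,u,v)$ false if $j<m$, $v\in W$, $|v|+2^j\le2^m$, and $u$ is not a string of length at most $|v|+2^j$. All other atoms $\sy{Cut}$ are true.

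The old clauses are checked as before. The two new facts hold because $W$ contains all strings of length at most $2^m$. The head of the third new clause can be false only if $z=1^j$, $j+1<m$ and $|w|+2^{j+1}\le2^m$. A true body then gives first $|v|\le|w|+2^j$ and next $|u|\le|w|+2^{j+1}$, so the head is true. In the last clause, $(x,y)\in N$ and a true body give $z=1^j$ with $j<m$, hence $|u|\le2^m$, and hence $(x,y)\in\Reach_A$, which is impossible. So we again have a finite model for every $\gamma$. The construction of Lemma~\ref{lem:main}, with $k=1$ and a large enough finite domain, completes the proof. \qed
\end{proof}

We do not know whether, for $\Safe(\cR)$ in NP, derivations and countermodels can always be made polynomial at the same time.

\subsubsection{Rewriting strategies and theories.}
For a fixed system, Section~\ref{sec:construction} uses only the enumeration $e$. Every nonempty recursively enumerable binary relation on $\cT(\cF)$ has such an enumeration, with codes of accepting computations in place of rewrite sequences. Strings of the second kind are not needed for Theorem~\ref{th:complete}. Hence Theorems~\ref{th:complete}, \ref{th:np} and~\ref{th:trs} hold with any such relation in place of $\rw_\cR$. This includes innermost and outermost rewriting, and rewriting modulo a finite set of equations.

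\section{Examples}\label{sec:examples}

In the first two examples, axioms as in Theorem~\ref{th:np} can be written by hand. We use the following observation. Suppose that a Horn axiomatization has no function symbols outside $\cF$. Suppose also that in each clause the arguments of the body atoms are variables, no variable occurs twice in the body, and all variables of the head occur in the body. Then the image of the least Herbrand model in any algebra is again a model, because preimages of the body atoms can be chosen independently. So item~2 of Theorem~\ref{th:np} holds.

\subsection{Two counters}

For the system of Example~\ref{ex:counters}, over $\cF=\{f,h,0\}$, take the clauses
\begin{gather*}
R(0,0),\qquad R(x,y)\to R(h(x),h(y)),\\
R(x,y)\land R(x',y')\to G(x,x',y,y'),\\
G(x,x',y,y')\to G(h(x),h(x'),y,y'),\\
G(x,x',y,y')\to G(x,x',h(y),h(y')),\\
G(x,x',y,y')\to R(f(x,x'),f(y,y')).
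\end{gather*}
They are true when $R$ is $\rw_\cR$ and $G(x,x',y,y')$ means $f(x,x')\rw_\cR f(y,y')$. For the converse, note that the terms $h^i(0)$ are irreducible. Every other term has the form $h^i(f(h^a(u),h^b(v)))$, where $u$ and $v$ do not begin with $h$. It rewrites only to terms $h^i(f(h^{a'}(u'),h^{b'}(v')))$ with $a-a'=b-b'$, $u\rw_\cR u'$ and $v\rw_\cR v'$. By induction on the first term, all these pairs are derivable.

Under these axioms every safe instance has a countermodel of size $\mu(P)$. Under the standard axioms the instance of Example~\ref{ex:counters} has no finite countermodel.

\subsection{A marked letter}

The gain can be exponential even where the standard axioms succeed. Take unary symbols $a,b,a',b'$, a constant $0$, and the rules $a'(x)\to a(x)$ and $b(x)\to b'(x)$. We write terms as words, beginning at the root. For $n\ge1$ let
\[
\cL(\cA_I)=\{a,b\}^{n-1}a'\{a,b\}^\ast0,\qquad \cL(\cA_U)=\{a,b\}^{n-1}b'\{a,b\}^\ast0 .
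\]
Each language is recognized with $n+2$ states, by counting upwards from the marked letter. The instance is safe, since the $n$-th letter stays in $\{a,a'\}$.

An invariant contains all unmarked words whose $n$-th letter is $a$, and none whose $n$-th letter is $b$. If $u,v\in\{a,b\}^n$ differ in the $i$-th letter, the context $a^{n-i}$ therefore distinguishes $u0$ from $v0$. By Proposition~\ref{prop:standard}, every standard countermodel has at least $2^n$ elements. A finite one exists, since the set of reachable terms is regular.

Now take the clauses $R(0,0)$ and $R(x,y)\to R(g_1(x),g_2(y))$, where $g_1=g_2$ or $(g_1,g_2)$ is $(a',a)$ or $(b,b')$. They axiomatize the system and have the form described above. So they admit a countermodel with at most $(n+2)^2$ elements.

\subsection{Petri nets}

Consider a Petri net in which every transition consumes a token. Take a constant $0$ and a unary symbol for each place, so that a term represents the marking given by its letter counts. Take the rules $a(b(x))\to b(a(x))$ for all places $a,b$, and for each transition a rule $u(x)\to v(x)$, where the words $u$ and $v$ list the tokens consumed and produced. By Parikh's theorem \cite{Par66}, a regular language describes an effectively semilinear set of markings. Reachability between semilinear sets reduces to ordinary Petri net reachability, which is decidable \cite{May84}. So each of these systems has an FCM-complete Horn axiomatization by Theorem~\ref{th:complete}.

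The standard axioms fail already for two places and no transitions. Take the initial terms $(ab)^\ast0$ and the unsafe terms $a^+(ab)^\ast0$. In a finite model $a^i$ and $a^j$ denote the same function for some $i<j$. Since $(ab)^i0\rw_\cR a^ib^i0$ and $a^jb^i0\rw_\cR a^{j-i}(ab)^i0$, a transitive $R$ relates an initial term to an unsafe one.

\section{Related work}

The problem and the comparison with completion are due to Lisitsa. Our remarks on the statement of his theorem refer to the preprint \cite{Lis11}; a conference version appeared as \cite{Lis12}, and completeness relative to regular invariants was later shown for hedge rewriting \cite{Lis15}. Felgenhauer and Thiemann \cite{FT17} characterize the regular languages closed under a TRS by means of a relation on the states of a deterministic automaton, and Proposition~\ref{prop:standard} is essentially a logical form of this. Kostyukov, Mordvinov and Fedyukovich \cite{KMF21}, and Maire and Genet \cite{MG25}, use the correspondence between finite models and automata to solve Horn clauses over algebraic data types. Genet \cite{Gen18} proves that equational completion is complete for closed regular approximations of left-linear systems. These works take the rules or clauses as given, and are subject to the limit of \cite{BH08}.

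That limit has been passed by enlarging the class of invariants. Boichut, Chabin and R\'ety \cite{BCR13} use synchronized tree languages. Peltier \cite{Pel09} transforms a formula so that finite models of the result describe infinite models represented by automata on tuples of trees. Each of these methods has its own fixed class of invariants. Theorem~\ref{th:relative} applies to any sound algorithm, and Corollary~\ref{cor:trs} shows that, after a change of system, ordinary tree automata suffice whenever safety is decidable.

Our construction draws on classical ideas. Coding computations by finite models goes back to Trakhtenbrot \cite{Tra50}, and coding them by tuples over a given domain to Fagin \cite{Fag74}. Finite axiomatization with auxiliary symbols goes back to Kleene \cite{Kle52} and to Craig and Vaught \cite{CV58}. A direct coding gives a sentence whose finite models are certificates of safety. It does not give Horn clauses whose least model is reachability, and this is what makes every model an inductive invariant and makes Theorem~\ref{th:trs} possible. Horn clauses without equality cannot force a model to contain a valid certificate, since making all predicates true always satisfies them. Clauses (\ref{c:all0})--(\ref{c:top}) avoid the difficulty by running through all certificates and leaving it to the model to follow one of them.

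The closest result in spirit that we know is that of Bourgaux, Carral, Kr\"otzsch, Rudolph and Thomazo \cite{BCKRT21}. They show that existential rules with a terminating standard chase express exactly the decidable homomorphism-closed queries on finite databases. Their rules read a given finite structure and add new elements to simulate a decision procedure on it. Our axioms never mention the automata, and in Theorem~\ref{th:np} they are satisfied without adding any element to the given algebra.

\begin{thebibliography}{99}

\bibitem{BN98} F. Baader, T. Nipkow. \emph{Term Rewriting and All That}. Cambridge University Press, 1998.

\bibitem{BCR13} Y. Boichut, J. Chabin, P. R\'ety. Over-approximating descendants by synchronized tree languages. In \emph{RTA 2013}, LIPIcs 21, 128--142.

\bibitem{BH08} Y. Boichut, P.-C. H\'eam. A theoretical limit for safety verification techniques with regular fix-point computations. \emph{Information Processing Letters} 108 (2008), 1--2.

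\bibitem{BCKRT21} C. Bourgaux, D. Carral, M. Kr\"otzsch, S. Rudolph, M. Thomazo. Capturing homomorphism-closed decidable queries with existential rules. In \emph{KR 2021}. arXiv:2107.07811.

\bibitem{CR79} S. A. Cook, R. A. Reckhow. The relative efficiency of propositional proof systems. \emph{Journal of Symbolic Logic} 44 (1979), 36--50.

\bibitem{CV58} W. Craig, R. L. Vaught. Finite axiomatizability using additional predicates. \emph{Journal of Symbolic Logic} 23 (1958), 289--308.

\bibitem{Fag74} R. Fagin. Generalized first-order spectra and polynomial-time recognizable sets. In \emph{Complexity of Computation}, SIAM--AMS Proceedings 7, 1974, 43--73.

\bibitem{FT17} B. Felgenhauer, R. Thiemann. Reachability, confluence, and termination analysis with state-compatible automata. \emph{Information and Computation} 253 (2017), 467--483.

\bibitem{Gen18} T. Genet. Completeness of tree automata completion. In \emph{FSCD 2018}, LIPIcs 108, 16:1--16:20.

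\bibitem{GL08} J. Goubault-Larrecq. Towards producing formally checkable security proofs, automatically. In \emph{CSF 2008}, 224--238.

\bibitem{Kle52} S. C. Kleene. Finite axiomatizability of theories in the predicate calculus using additional predicate symbols. \emph{Memoirs of the AMS} 10 (1952), 27--68.

\bibitem{KMF21} Y. Kostyukov, D. Mordvinov, G. Fedyukovich. Beyond the elementary representations of program invariants over algebraic data types. In \emph{PLDI 2021}, 451--465.

\bibitem{Lis11} A. Lisitsa. First-order finite satisfiability vs tree automata in safety verification. arXiv:1107.0349, July 2011.

\bibitem{Lis12} A. Lisitsa. Finite models vs tree automata in safety verification. In \emph{RTA 2012}, LIPIcs 15, 225--239.

\bibitem{Lis15} A. Lisitsa. First-order logic for safety verification of hedge rewriting systems. \emph{Electronic Communications of the EASST} 72 (2015).

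\bibitem{MG25} G. Maire, T. Genet. Finding regular Herbrand models for CHCs using answer set programming. In \emph{HCVS 2025}, EPTCS 434, 4--9.

\bibitem{May84} E. W. Mayr. An algorithm for the general Petri net reachability problem. \emph{SIAM Journal on Computing} 13 (1984), 441--460.

\bibitem{McK43} J. C. C. McKinsey. The decision problem for some classes of sentences without quantifiers. \emph{Journal of Symbolic Logic} 8 (1943), 61--76.

\bibitem{Par66} R. J. Parikh. On context-free languages. \emph{Journal of the ACM} 13 (1966), 570--581.

\bibitem{Pel09} N. Peltier. Constructing infinite models represented by tree automata. \emph{Annals of Mathematics and Artificial Intelligence} 56 (2009), 65--85.

\bibitem{S01} P. Selinger. Models for an adversary-centric protocol logic. \emph{Electronic Notes in Theoretical Computer Science} 55 (2001).

\bibitem{Tar77} S.-\AA. T\"arnlund. Horn clause computability. \emph{BIT} 17 (1977), 215--226.

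\bibitem{Tra50} B. A. Trakhtenbrot. The impossibility of an algorithm for the decision problem on finite classes. \emph{Doklady Akademii Nauk SSSR} 70 (1950), 569--572.

\bibitem{Weid99} C. Weidenbach. Towards an automatic analysis of security protocols in first-order logic. In \emph{CADE-16}, LNCS 1632, 1999, 314--328.

\end{thebibliography}

\end{document}
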